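# Unweighted Convergence: True Trees From Quartets Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The known absolute fast-converging methods of phylogeny reconstruction consult distances or sequences to decide which quartet trees deserve trust. We ask whether the bare list of neighbor-joining quartet topologies would do, and show that it does. A parameter-free method running in $O(n^4)$ time recovers the true $n$-leaf tree from this list, with high probability, once the sequences have polynomial length. This holds under the General Markov model with edge weights bounded above and below, provided that state frequencies at vertices and joint state frequencies at pairs of leaves are bounded away from zero. In contrast, maximizing the number of satisfied quartets requires exponential length.

We also treat the Jukes-Cantor model, with its usual distances, random tie-breaking, and edge weights bounded below. If the sequence length is known and lies between a constant and a small power of $n$, the quartet topologies determine the sequences themselves, up to symmetry, with high probability. Hence $O(\log n)$ sites suffice for discretized edge weights below the Kesten-Stigum bound.

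## 1 Introduction

A quartet method estimates a tree on every four taxa and then combines the estimates. When the sequences have polynomial length, quartets on nearby taxa are correct, but those on distant taxa may be noise. Fast-converging methods [7, 8, 10, 20] deal with this by using estimated distances to tell the two kinds apart.

Warnow, Moret, and St. John [19] observed that several such methods also need bounds on the model parameters, and called a method *absolute* fast-converging (afc) if it does not. Their Short Quartet Support (SQS) criterion removes the need for these bounds. Yet SQS, like their method WIGWAM, keeps a second piece of side information: the ranking of the quartets by diameter. We ask whether this can be removed too. *Can a method be afc if it sees only the quartet topologies, with no indication of which ones are short?*

The evidence has pointed the other way. Methods with this input are called *unweighted*. They include the $Q^*$ method [2], quartet cleaning, and maximum quartet consistency [11]. St. John *et al.* [17] found unweighted methods much less accurate than neighbor-joining, and argued that cleaning is unlikely to succeed from subexponential lengths. To our knowledge, the best worst-case bound for any unweighted method is exponential in $n$. Strong guarantees are known when quartet errors are independent [1, 3], and Brown and Truszkowski [3] asked whether guarantees like theirs can be had under models of sequence evolution. Errors that come from sequences, however, are correlated and biased.

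We answer the question in the affirmative with an algorithm that we call *Sort-and-Veto*. It reads only the neighbor-joining quartets used by SQS, without their diameters, and is not even told the sequence length. It is afc for General Markov trees whose state frequencies and pairwise leaf frequencies are bounded away from zero (Theorem 3.1).

Two negative results show why a new approach is needed. Counting satisfied quartets fails until the sequences are exponentially long (Theorem 4.1). Moreover, the usual premise of a fast-convergence proof, that short distances are accurate and long ones look long, does not imply that the quartets determine the tree (Theorem 4.2). Our method draws information from the way in which the long quartets go wrong.

Under the Jukes-Cantor model and its usual distances, this information is complete when the sequences are short: the quartets and the sequence length reveal the alignment, up to symmetry (Theorem 4.3). The optimal $O(\log n)$ bound of Daskalakis, Mossel, and Roch [6] then carries over, under their assumptions, to an unweighted method (Corollary 4.1).

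## 2 Basics

### 2.1 The model.

Throughout, $T$ is an unrooted binary tree on a set $S$ of $n\ge4$ leaves. We write $[u,v]$ for the path between vertices $u$ and $v$, and $T|U$ for the tree induced on $U\subseteq S$. The tree *displays* $ab|pq$ if $[a,b]$ and $[p,q]$ are disjoint. Logarithms are natural unless a base is shown.

In the General Markov (GM) model [18], one vertex is the root and receives a random nucleotide. The state then evolves along each edge $e$ by a $4\times4$ stochastic matrix $M_e$. We observe $k$ independent sites at the leaves. The weight of $e$ is $\lambda(e)=-\log|\det M_e|$.

DEFINITION 1. *The class $GM^\mu_{f,g}$ consists of the model trees $(T,M)$ such that*

1. *$f\le\lambda(e)\le g$ for every edge $e$;*
2. *each state has probability at least $\mu$ at each vertex;*
3. *each pair of states has probability at least $\mu$ at each pair of distinct leaves.*

Condition 1 defines the class $GM_{f,g}$ of [19]. Some condition like the second is needed by any method. For instance, suppose every edge of a caterpillar rooted at one end changes the state to $A$ with a fixed probability. Then the leaves at the far end have identical sequences unless $k$ is exponential. Condition 3 is an additional assumption of this paper. Conditions 2 and 3 hold with $\mu=\nu^2$ if all root and transition probabilities are at least $\nu$.

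In the Jukes-Cantor (JC) model the root state is uniform. An edge copies the state with probability $e^{-\lambda(e)/3}$, and otherwise draws a fresh uniform state. Here condition 1 implies the other two, with $\mu$ depending on $f$.

### 2.2 Unweighted quartet methods.

Given a dissimilarity matrix $D$, the *four-point method* returns on each four leaves a pairing $ab|pq$ that minimizes $D(a,b)+D(p,q)$. On four leaves this is neighbor-joining.

DEFINITION 2. *Let $\hat F_{ab}$ be the matrix of observed joint state frequencies at leaves $a$ and $b$. We write $\mathcal Q$ for the set of four-point quartets of the log-det distances $-\log|\det\hat F_{ab}|$, one on each four leaves, with ties broken arbitrarily.*

This is the set used in [19]. It is unchanged if the distances are normalized by terms of the form $c_a+c_b$.

DEFINITION 3. *A map $\Psi$ from quartet sets to trees is an* unweighted afc method *if, for all positive $f,g,\mu,\varepsilon$, there is a polynomial $p$ such that $Pr[\Psi(\mathcal Q)=T]\ge1-\varepsilon$ whenever $(T,M)\in GM^\mu_{f,g}$ and $k\ge p(n)$.*

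## 3 Sort-and-Veto

The method has two phases. The first finds a connected graph on the taxa whose edges join taxa that are near each other in $T$. The second turns this graph into a tree.

We describe the second phase first, since it is also a subroutine. It inserts leaves by querying quartets on nearby representatives, an idea found in [9, 12].

PROCEDURE ASSEMBLE($G$)

- **Input:** $\mathcal Q$ and a connected graph $G$ on at least two taxa.
- Order the taxa $y_1,y_2,\dots$ so that each $y_i$ with $i>1$ has an earlier neighbor $y_i'$. Call $\{y_i,y_i'\}$ a *link*. Let $t$ be the single edge $y_1y_2$.
- For $i=3,4,\dots$:
  - At each internal vertex $v$ of $t$, and for $j=1,2,3$, choose a link between earlier taxa whose path in $t$ uses the $j$th edge at $v$. Let $p_j$ be its endpoint beyond that edge. Let $v$ point along the $j$th edge if the quartet of $\mathcal Q$ on $\{y_i,p_1,p_2,p_3\}$ pairs $y_i$ with $p_j$. A leaf points along its only edge.
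  - Follow the pointers from $y_i'$ until two adjacent vertices point to each other. Attach $y_i$ to the edge between them.
- Return $t$.

The first phase resembles Kruskal's algorithm. It examines pairs in a sorted order and adds them to a graph $G$, keeping a tree for each component of $G$. These trees are used to reject distant pairs. Set
$$\ell=2\lfloor\log_2n\rfloor+3 .$$

DEFINITION 4. *Let $U$ be the component of $a$ in $G$, and $t$ its tree. For $q,r\in U$, say that $q$* leads to *$r$ if some edge of $G$ with endpoint $q$ has a path in $t$ that meets the path from $a$ to $r$. The pair $\{a,b\}$ is* vetoed at $a$ *if there are distinct $p,q,r\in U-\{a,b\}$ such that*

1. *in $t$, every vertex of the path from $p$ to $q$ is more than $\ell$ edges from $a$;*
2. *$p$ leads to $q$, and $q$ leads to $r$;*
3. *neither $ab|pq$ nor $ab|qr$ belongs to $\mathcal Q$.*

A veto needs two objections because one could be noise. Suppose $a$ and $b$ are in fact close. Then the first objection is an error, which can occur only if $q$ is very far from $a$. The pair $\{q,r\}$ then lies so far away that even saturated distances resolve $ab|qr$ correctly, so the second objection cannot occur. This is what frees the method from any scale parameter.

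PROCEDURE LINK($x$)

- **Input:** $\mathcal Q$ and a taxon $x$.
- For each pair $\{a,b\}\subseteq S-\{x\}$, let $s(a,b)$ be the number of taxa $z\notin\{a,b,x\}$ with $ab|zx\notin\mathcal Q$.
- Start with the empty graph $G$ on $S-\{x\}$. For each pair $\{a,b\}$, in nondecreasing order of $s$:
  - Add $\{a,b\}$ to $G$ unless it is vetoed at $a$ or at $b$. Pairs inside a component are added too.
  - If two components merge, compute the tree of the new component with ASSEMBLE.
- Return $G$.

The score $s$ is essentially the rooted-triple distance of Rhodes [16], with $x$ as outgroup.

PROCEDURE SORT-AND-VETO

- Choose any two taxa $x\ne x'$ and return ASSEMBLE(LINK($x$) $\cup$ LINK($x'$)).

THEOREM 3.1. *Sort-and-Veto runs in $O(n^4)$ time and is an unweighted afc method. More precisely, there is an absolute constant $K$ with the following property. For all positive $f,g,\mu,\varepsilon$ there is a constant $C$ such that, if $(T,M)\in GM^\mu_{f,g}$ and*
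$$k\ge C\,n^{K(1+g)},$$
*then the method returns $T$ with probability at least $1-\varepsilon$.*

The running time is linear in the size of $\mathcal Q$. The degree of the polynomial does not depend on $f$ or $\mu$, but our $K$ is very large. All proofs are in Section 6.

## 4 What the Quartets Do and Do Not Reveal

**4.1 Agreement is the wrong criterion.** The obvious unweighted substitute for SQS selects the tree that displays the most quartets of $\mathcal Q$. It fails even with two candidates.

THEOREM 4.1. *Fix $\lambda,\varepsilon>0$, and let $T$ be the JC caterpillar with all edge weights $\lambda$. For all large $n$ there is a tree $T'\neq T$ such that, whenever $n^{200}\le k\le e^{\lambda n/30}$, with probability at least $1-\varepsilon$ the tree $T'$ displays more quartets of $\mathcal Q$ than $T$ does.*

Thus exact maximum quartet consistency needs exponential length on a family covered by Theorem 3.1. So does $Q^*$, which returns $T$ only if every quartet is correct.

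**4.2 Accuracy of short distances is not enough.** Call $D$ *exact up to $w$* for a tree metric $d$ if $D(a,b)=d(a,b)$ when $d(a,b)\le w$, and $D(a,b)>w$ otherwise. This is an error-free distorted metric in the sense of Mossel [15]. For unit edge lengths, such a matrix determines the tree already when $w$ is a suitable multiple of $\log n$. Its quartets need not.

THEOREM 4.2. *For every $n\ge40$ divisible by $20$, there are distinct caterpillars $T,T'$ with unit edge lengths, and matrices $D,D'$ exact up to $n/20$ for $T,T'$ respectively, with the following property. On every four leaves, $D$ and $D'$ order the three pairings in the same way, including ties.*

**4.3 Short sequences lose nothing.** Let $m(a,b)$ be the number of sites at which $a$ and $b$ agree. Up to scale, the JC distance is $-\log\frac{4m(a,b)-k}{3k}$ if $m(a,b)>k/4$, and $\infty$ otherwise. Let $\mathcal Q_{JC}$ be its set of four-point quartets. Ties, including ties at $\infty$, are broken independently and uniformly at random.

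THEOREM 4.3. *There is a constant $k_0$, and for each $f>0$ a constant $c>0$, such that the following holds. Let $T$ be a JC tree with all $\lambda(e)\ge f$, and let $k_0\le k\le n^c$. With probability $1-o(1)$ as $n\to\infty$, one can compute from $\mathcal Q_{JC}$ and $k$*

1. *every count $m(a,b)$, in polynomial time;*
2. *the sequences, up to the order of the sites and the names of the states at each site, in time $2^{O(k)}n^{O(1)}$.*

The idea is that distant taxa act as random probes. Whether a distance to a probe is finite is a one-bit hash of a sequence, much like a random-hyperplane hash [5], and the quartets disclose these bits. The passage from part 1 to part 2 is a binary decomposition of a Gram matrix, in the spirit of Kueng and Tropp [13].

COROLLARY 4.1. *Fix $0<f\le g<\frac32\log2$ and $\Delta>0$, and consider JC trees whose edge weights are multiples of $\Delta$ in $[f,g]$. There is a constant $C$ such that, for $k=\lceil C\log n\rceil$, a polynomial-time randomized algorithm given only $\mathcal Q_{JC},k,f,g,\Delta$ returns $T$ with probability $1-o(1)$.*

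The order $\log n$ is optimal even with the sequences in hand, since there are $4^{nk}$ alignments and $2^{\Theta(n\log n)}$ trees. Unlike Sort-and-Veto, this algorithm is told the parameters.

## 5 Conclusions

For the class $GM^\mu_{f,g}$, absolute fast convergence requires neither parameter bounds nor quartet weights. The exponential behavior of maximum quartet consistency is due to its objective, since its input contains enough information.

Several questions remain. We make no practical claim for Sort-and-Veto, and we do not know the best degree for an unweighted afc method. We do not know whether condition 3 of Definition 1 can be dropped. Theorems 3.1 and 4.3 use different distances and cover different ranges of $k$; does one unweighted method work for all $k\ge C\log n$ when the edges are short? Finally, does Theorem 3.1 hold for maximum likelihood quartets?

## 6 Proofs

We first give a deterministic condition under which Sort-and-Veto is correct, and then show that log-det distances satisfy it. We assume $\varepsilon<1$.

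### 6.1 A sufficient condition.

Call two distinct leaves *close* if they are at most $\ell$ edges apart in $T$. Let $d$ be a path metric on $T$ in which every edge has length at least $2\tau>0$, and every path of at most $\ell$ edges has length at most $R$. In particular $4\tau\le R$.

DEFINITION 5. *A finite symmetric matrix $D$ with zero diagonal is* regular *if the following hold.*

- (R1) *For leaves $a\ne b$ we have $D(a,b)>\min\{d(a,b),400R\}-\tau$. If $d(a,b)\le400R$, then also $D(a,b)<d(a,b)+\tau$.*
- (R2) *For all leaves $a,b,p,q$, not necessarily distinct,*
$$D(p,q)\le D(a,b)+d(p,[a,b])+d(q,[a,b])+R .$$

Condition (R1) is the usual accuracy guarantee. Condition (R2) says that $D$ is roughly monotone along paths, even where it is inaccurate.

THEOREM 6.1. *If $\mathcal Q$ is a set of four-point quartets of a regular matrix, then Sort-and-Veto returns $T$.*

We assume regularity in the next five lemmas.

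LEMMA 6.1. *If four distinct leaves satisfy $d(a,b)+d(p,q)\le399R$, then their quartet in $\mathcal Q$ is the one displayed by $T$.*

*Proof.* The true pairing has the least $d$-sum, say $\Sigma\le399R$, so its $D$-sum is below $\Sigma+2\tau$. Each other pairing has $d$-sum at least $\Sigma+4\tau$. By (R1) its $D$-sum exceeds $\min\{\Sigma+4\tau,400R\}-2\tau=\Sigma+2\tau$. ∎

LEMMA 6.2. *If $G$ is connected on $U$ and $d(a,b)\le63R$ for every edge $\{a,b\}$ of $G$, then* ASSEMBLE($G$) *returns $T|U$.*

*Proof.* Suppose inductively that $t=T|\{y_1,\dots,y_{i-1}\}$, and let $e$ be the edge of $t$ to which $y_i$ should be attached. The earlier links connect the leaves of $t$. Hence every edge of $t$ lies on the path of a link and has length at most $63R$.

Let $v$ be an internal vertex of $t$ that lies on the path from $y_i'$ to $e$ or is an endpoint of $e$. All such vertices lie on $[y_i',y_i]$, except for the far endpoint of $e$. So $d(y_i,v)\le126R$. Each $p_j$ is within $63R$ of $v$, which gives
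$$d(y_i,p_1)+d(p_2,p_3)\le315R .$$
By Lemma 6.1, $v$ points toward $e$. The walk therefore stops at $e$. ∎

Fix $x$ and put $S'=S-\{x\}$ and $h=\lfloor\log_2n\rfloor$. A *branch* at an internal vertex $v$ is a component of $T-v$. Every branch has a leaf within $h+1$ edges of $v$. Unless the branch is $\{x\}$, it has a leaf of $S'$ within $h+2$ edges of $v$. Only one branch at $v$ contains $x$, and $\ell=2h+3$, so we obtain two facts.

- (F1) Every vertex $v\ne x$ has a leaf $z(v)\in S'$ within $h+1$ edges, with $z(v)=v$ for leaves. For adjacent vertices these leaves are equal or close.
- (F2) For every branch at $v$ other than $\{x\}$, some close pair in $S'$ has exactly one member in that branch. Its path contains $v$, so both members are within distance $R$ of $v$.

The next lemma shows that a distant pair is examined only after the neighborhood of one of its members.

LEMMA 6.3. *Let $a,b\in S'$ have $d(a,b)>63R$, and name them so that $D(a,x)\ge D(b,x)$. If $\{c,c'\}\subseteq S'$ is a close pair with both members within $29R$ of $a$, then $s(c,c')<s(a,b)$.*

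*Proof.* Put
$$E(z)=D(a,z)+D(a,x)-D(z,x),\qquad Z=\{z\in S':E(z)<E(b)\}.$$
By (R1), $E(b)\ge D(a,b)>62R$. Every $z\in Z-\{a\}$ satisfies $D(a,z)+D(b,x)<D(a,b)+D(z,x)$, so $ab|zx\notin\mathcal Q$. Hence $s(a,b)\ge|Z|-1$.

By (R2), $D(a,y)\le D(c,y)+30R$ for every leaf $y$, and likewise for $c'$. Taking $y=c$ and $y=x$ gives $E(c)\le60R$. So $c\in Z$, and similarly $c'\in Z$.

Now let $z$ be counted by $s(c,c')$. After exchanging $c$ and $c'$ if necessary, $D(c,z)+D(c',x)\le D(c,c')+D(z,x)$. Therefore
$$E(z)\le D(c,z)+D(c',x)+60R-D(z,x)\le D(c,c')+60R<62R ,$$
and $z\in Z$. Hence $s(c,c')\le|Z|-2$. ∎

We show that LINK maintains the following invariant.

> Every edge $\{a,b\}$ of $G$ has $d(a,b)\le63R$, and every close pair examined so far is in $G$.

While it holds, Lemma 6.2 shows that the tree of each component $U$ is $T|U$. In particular, if $q$ leads to $r$ in Definition 4, then $d(q,[a,r])\le63R$.

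LEMMA 6.4. *While the invariant holds, no close pair is vetoed.*

*Proof.* Suppose the close pair $\{a,b\}$ is vetoed at $a$ by $p,q,r$. The vertex of $[p,q]$ nearest to $a$ is a vertex of $T|U$. It is more than $\ell$ edges from $a$ in that tree, hence also in $T$. So $T$ displays $ab|pq$.

This quartet is not in $\mathcal Q$, so Lemma 6.1 gives $d(p,q)>398R$. Since $p$ leads to $q$, we have $d(p,q)\le63R+d(a,q)$. Thus $d(a,q)>335R$ and $d(b,q)>334R$. By (R1), both $D(a,q)$ and $D(b,q)$ exceed $333R$.

Since $q$ leads to $r$, it is within $63R$ of $[a,r]$, and so within $64R$ of $[b,r]$. Using (R2) and $D(a,b)<2R$,
$$D(a,b)+D(q,r)<\min\{D(a,r),D(b,r)\}+67R .$$
This is less than both $D(a,r)+D(b,q)$ and $D(b,r)+D(a,q)$. So $ab|qr\in\mathcal Q$, a contradiction. ∎

LEMMA 6.5. *If the invariant holds when a pair with $d(a,b)>63R$ is examined, then that pair is vetoed.*

*Proof.* Name $a$ as in Lemma 6.3. All close pairs of $S'$ within $29R$ of $a$ are then already in $G$. Applying (F1) along $[a,y]$ shows that the component $U$ of $a$ contains every $y\in S'$ with $d(a,y)\le28R$.

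Each interior vertex of $[a,b]$ has one *side branch*, containing neither $a$ nor $b$. At most one side branch is $\{x\}$. Two consecutive edges have total length at most $R$, so each half-open stretch of length $R$ inside $[a,b]$ contains at least two vertices. We can therefore choose $v_1,v_2,v_3$ on $[a,b]$, with side branches other than $\{x\}$, whose distances from $a$ lie in
$$(2R,3R],\qquad(10R,11R],\qquad(26R,27R]$$
respectively. Take $p,q,r$ in these side branches as in (F2). They lie in $U$, and the close pairs that (F2) provides for them are in $G$. We check the three conditions of Definition 4.

The path $[a,v_1]$ is longer than $2R$, so it has more than $2\ell$ edges. By (F2), all but at most one of its interior vertices have a leaf of $U$ in their side branch, and so are vertices of $T|U$. As $v_1$ is the vertex of $[p,q]$ nearest to $a$, condition 1 holds.

The path of the close pair at $p$ contains $v_1\in[a,q]$, and that of the close pair at $q$ contains $v_2\in[a,r]$. This gives condition 2.

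Finally, $d(a,p)\le4R$, $d(p,q)>7R$, $d(a,q)\le12R$, and $d(q,r)>15R$. By (R2), both $D(b,q)$ and $D(b,r)$ are at most $D(a,b)+2R$. Hence (R1) yields
$$D(a,p)+D(b,q)<D(a,b)+6R+\tau<D(a,b)+D(p,q),$$
$$D(a,q)+D(b,r)<D(a,b)+14R+\tau<D(a,b)+D(q,r).$$
This gives condition 3. ∎

*Proof of Theorem 6.1.* By Lemmas 6.4 and 6.5, the invariant holds throughout LINK. The output contains all close pairs of $S'$, so it is connected by (F1). The union of the two outputs is connected on $S$, and Lemma 6.2 applies. ∎

### 6.2 Log-det distances are regular.

Let $(T,M)\in GM^\mu_{f,g}$. Let $\pi_v$ be the state distribution at a vertex $v$, let $\Pi_v=\mathrm{diag}(\pi_v)$, and let $F_{uv}$ be the joint distribution at $u$ and $v$. Put
$$P_{uv}=\Pi_u^{-1/2}F_{uv}\Pi_v^{-1/2},\qquad d(u,v)=-\log|\det P_{uv}| .$$
By Cauchy-Schwarz, the largest singular value of $P_{uv}$ is $1$, with singular vectors $\sqrt{\pi_u}$ and $\sqrt{\pi_v}$. The Markov property gives $P_{uw}=P_{uv}P_{vw}$ for $v\in[u,w]$. Thus $d$ is additive; it is the usual normalized log-det metric.

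For an edge $e$ directed from $u$ to $v$,
$$d(u,v)=\lambda(e)+\tfrac12\log(\det\Pi_v/\det\Pi_u).$$
Expanding $\det\Pi_v=\prod_j\sum_i\pi_u(i)M_e(i,j)$ and keeping only the permutation terms gives $\det\Pi_v\ge\det\Pi_u\,|\det M_e|$. So every edge has length at least $f/2$. By telescoping, a path of $j$ edges has length at most $gj+4\log(1/\mu)$.

For $a\ne b$ set $D(a,b)=-\log|\det(\Pi_a^{-1/2}\hat F_{ab}\Pi_b^{-1/2})|$, and set $D(a,a)=0$. Then $\mathcal Q$ is a set of four-point quartets of $D$.

We compare $D$ with a version of $d$ in which the singular values $\sigma_i$ are cut off at the noise level $\delta=k^{-1/2}$:
$$\varphi(u,v)=-\sum_{i=1}^4\log\max\{\sigma_i(P_{uv}),\delta\}.$$

LEMMA 6.6. *For all leaves $a,b,p,q$, we have $\varphi(p,q)\le\varphi(a,b)+d(p,[a,b])+d(q,[a,b])$.*

*Proof.* Let $v\in[u,w]$. The ratios $\sigma_i(P_{uw})/\sigma_i(P_{uv})$ are at most $1$, and their product is $e^{-d(v,w)}$. Cutting off at $\delta$ moves each ratio toward $1$. Hence
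$$\varphi(u,v)\le\varphi(u,w)\le\varphi(u,v)+d(v,w).$$

Now let $u,v$ be the vertices of $[a,b]$ nearest to $p,q$. If $u\ne v$, both lie on $[p,q]$. Then $\varphi(p,q)\le\varphi(u,v)+d(p,u)+d(q,v)$ and $\varphi(u,v)\le\varphi(a,b)$. If $u=v$, use $\varphi(p,q)\le d(p,q)$ and $\varphi(a,b)\ge0$. ∎

LEMMA 6.7. *Let $\rho=n/\varepsilon$. There is a constant $C=C(\mu)$ such that, if $k\ge C\rho^{142}$, then with probability at least $1-\varepsilon$ all leaves $a\ne b$ satisfy*
$$|e^{-D(a,b)}-e^{-d(a,b)}|\le C\rho\delta,\qquad|D(a,b)-\varphi(a,b)|\le\eta:=68\log\rho+C .$$

*Proof.* Implied constants depend only on $\mu$. Fix $a,b$ and write $P=P_{ab}$ and $\Phi=e^{-\varphi(a,b)}$. Let $V_0$ be the $15$-dimensional space of $4\times4$ matrices with entry sum zero, with the Frobenius norm $|\cdot|$.

The matrix $Z=\sqrt k(\hat F_{ab}-F_{ab})$ lies in $V_0$. Since $\mathbb E|Z|^2\le1$, we have $Pr[|Z|>\rho]\le\rho^{-2}$. Moreover $e^{-D(a,b)}=|\Gamma(Z)|$, where
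$$\Gamma(z)=\det\bigl(P+\delta\,\Pi_a^{-1/2}z\,\Pi_b^{-1/2}\bigr).$$
The perturbation moves each singular value of $P$ by at most $\delta|z|/\mu$. This gives the first inequality when $|Z|\le\rho$. It also gives, for all $z\in V_0$,
$$|\Gamma(z)|\le\Phi\,(1+|z|/\mu)^4 .\tag{1}$$
Hence $D(a,b)\ge\varphi(a,b)-\eta$ when $|Z|\le\rho$.

It remains to show that $|\Gamma(Z)|$ is rarely much smaller than $\Phi$. Take a singular value decomposition $P=\sum_i\sigma_iu_iv_i^{\mathsf T}$ with $u_1=\sqrt{\pi_a}$ and $v_1=\sqrt{\pi_b}$. The matrix
$$z_0=\Pi_a^{1/2}\Bigl(\sum_{i\ge2}u_iv_i^{\mathsf T}\Bigr)\Pi_b^{1/2}$$
lies in $V_0$, has norm at most $\sqrt3$, and satisfies $|\Gamma(z_0)|=\prod_{i\ge2}(\sigma_i+\delta)\ge\Phi$.

We use the Brudnyi-Ganzburg inequality [4]. For a real polynomial $\Gamma$ of degree at most $j$, a convex body $B\subset\mathbb R^N$, and a measurable $A\subseteq B$ of positive volume, it states that
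$$\sup_B|\Gamma|\le(4N\,\mathrm{vol}\,B/\mathrm{vol}\,A)^j\sup_A|\Gamma| .$$
With $B$ the ball of radius $2\rho$ in $V_0$, we get for every $\xi>0$
$$\mathrm{vol}\{z\in B:|\Gamma(z)|\le\xi\Phi\}=O(\rho^{15}\xi^{1/4}).\tag{2}$$

The matrix $Z$ takes values in a translate of the lattice $\delta(V_0\cap\mathbb Z^{16})$, and each value has probability $O(\delta^{15})$. To see this, view the $16$ counts as independent Poisson variables conditioned on having sum $k$. Their means are at least $\mu k$ by condition 3, so each has point probabilities $O(\delta)$. The conditioning event has probability $\Omega(\delta)$.

The lattice cells have volume $\Theta(\delta^{15})$ and diameter $O(\delta)$. By (1) the coefficients of $\Gamma$ are $O(\Phi)$, so its gradient on $B$ is $O(\Phi\rho^3)$. Replacing lattice points by their cells and applying (2),
$$Pr\bigl[|Z|\le\rho,\ |\Gamma(Z)|\le\xi\Phi\bigr]=O\bigl(\rho^{15}(\xi+\rho^3\delta)^{1/4}\bigr).$$
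Take $\xi=c_0\rho^{-68}$ with $c_0=c_0(\mu)$ small. For large $C$, the hypothesis on $k$ gives $\rho^3\delta\le\xi$, so this probability is at most $\rho^{-2}$. Outside these two bad events, $D(a,b)\le\varphi(a,b)+\eta$ as well. The total failure probability is at most $\binom n2\cdot2\rho^{-2}\le\varepsilon$. ∎

*Proof of Theorem 3.1.* Set
$$\tau=\min\{f/4,1\},\qquad R=\max\{g\ell+4\log(1/\mu),\,2\eta\}.$$
On the event of Lemma 6.7, Lemma 6.6 gives (R2). The first inequality of Lemma 6.7 gives (R1) as soon as $C\rho\delta\le(\tau/4)e^{-400R}$. Now $R$ is at most an absolute constant times $(1+g)\log n$, plus a term depending only on $\mu$ and $\varepsilon$. So the stated length suffices, and Theorem 6.1 applies.

For the running time, the scores take $O(n^4)$ steps, and there are $O(n)$ calls to ASSEMBLE of $O(n^3)$ steps each. To test a veto, root $t$ at $a$. Then $q$ leads to $r$ exactly when $r$ descends from the highest of the least common ancestors of $q$ with its neighbors in $G$. This relation and condition 1 can be tabulated in $O(n^2)$ steps. For each $q$, the searches for $p$ and $r$ are separate, and keeping two candidates for each ensures that they can be chosen distinct. So each of the $O(n^2)$ tests takes $O(n^2)$ steps. ∎

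### 6.3 The negative results.

*Proof of Theorem 4.1.* Here $d$ is $\lambda$ times the number of edges, and the three nontrivial singular values are equal. So $\varphi=\min\{d,L\}$, where $L=\frac32\log k$ satisfies $300\log n\le L\le\lambda n/20$.

Let $a,b$ be consecutive leaves in the middle of the caterpillar. Let $T'$ be obtained by the nearest-neighbor interchange that makes them siblings. The two trees differ exactly on the sets $\{y,a,b,z\}$ with $y$ to the left and $z$ to the right, where $T'$ displays $ab|yz$.

On each side, at most $n/20$ leaves are at distance less than $L$ from $\{a,b\}$. So for large $n$, more than three quarters of these sets have both $y$ and $z$ at distance at least $L$ from $\{a,b\}$. On the event of Lemma 6.7, the pairing $ab|yz$ of such a set has $D$-sum at most $3\lambda+L+2\eta$. The other two pairings have $D$-sum at least $2L-2\eta$. Since $4\eta=272\log n+O(1)$, we get $ab|yz\in\mathcal Q$. ∎

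*Proof of Theorem 4.2.* Put $w=n/20$. Divide the taxa into four ordered blocks $B_1,\dots,B_4$ of size $5w$. Let $T$ have leaf order $B_1B_2B_3B_4$ and let $T'$ have leaf order $B_1B_3B_2B_4$. Their metrics $d,d'$ agree inside each block.

Call a pair *light* if $\min\{d,d'\}\le w$ on it, and *heavy* otherwise. A light pair either lies inside a block or crosses exactly one of the six junctions between consecutive blocks, three in $T$ and three in $T'$. Writing $L_i,R_i$ for the ends of $B_i$, these junctions form the hexagon
$$R_1,\ L_2,\ R_3,\ L_4,\ R_2,\ L_3 ,$$
whose edges belong alternately to $T$ and $T'$. Define the matrices as follows.

| Pair | $D$ | $D'$ |
|---|---|---|
| light, inside a block | $d$ | $d$ |
| light, across a junction of $T$ | $d$ | $d+w$ |
| light, across a junction of $T'$ | $d'+w$ | $d'$ |
| $j$th heavy pair ($j\ge1$) | $2w\,3^j$ | $2w\,3^j$ |

Both are exact up to $w$. Now compare two pairings of four leaves; their four pairs form a cycle. If some pair is heavy, the pairing with the largest heavy value has the larger sum in both matrices. If all four pairs are light and none crosses a junction, the sums are the same in both matrices.

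Otherwise all four are light and at least two cross junctions. Between successive crossings the cycle takes at most two steps inside a block, each of at most $w$ positions. It enters and leaves the block within $w$ positions of an end, and the block has size $5w$, so it leaves by the end at which it entered. The crossings therefore form a closed walk of length at most four in the hexagon. Up to rotation, this walk is $(J,J)$ or $(J,J,J',J')$, possibly with $J=J'$.

In the second case each pairing crosses $J$ and $J'$, so both sums are shifted equally. The same is true in the first case if the two crossings lie in different pairings. If they lie in the same pairing, the other pairing consists of one pair on each side of $J$. That pairing is strictly shorter in the tree that contains $J$, and hence in both $D$ and $D'$. ∎

### 6.4 Short Jukes-Cantor sequences.

Let $X_a$ be the sequence at leaf $a$, and let $Y,Z$ be independent uniform sequences of length $k$. Put $\beta=\min\{1/16,f/48\}$.

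LEMMA 6.8. *Let $k\le n^\beta$, and fix at most $n$ functions $\psi$ of four sequences, with values in $[-1,1]$. With probability $1-o(1)$, the following holds for every $\psi$ and all $a\ne b$. The average of $\psi(X_a,X_b,X_y,X_z)$ over distinct $y,z\notin\{a,b\}$ is within $n^{-\beta}$ of $\mathbb E_{Y,Z}\,\psi(X_a,X_b,Y,Z)$.*

*Proof.* Generate each site by keeping each edge $e$ with probability $e^{-\lambda(e)/3}$, and giving each resulting cluster an independent uniform state. Let $\alpha_\kappa$ be the fraction of leaves in cluster $\kappa$. Let $W=\sum\alpha_\kappa^2$, summed over all clusters at all sites.

At most $\sqrt n$ leaves lie within $\frac12\log_2n$ edges of a given leaf. Any other leaf shares its cluster at a given site with probability at most $n^{-f/6}$. So $\mathbb EW\le2kn^{-8\beta}$, and $W\le n^{-6\beta}$ with probability at least $1-2n^{-\beta}$.

Condition on such clusters, and on the states of those containing $a$ or $b$. All but a fraction $O(k\sqrt W+W)=O(n^{-2\beta})$ of the pairs $y,z$ share no cluster with each other or with $a,b$. For those pairs, $X_y$ and $X_z$ are independent and uniform. So the conditional mean of the average is within $O(n^{-2\beta})$ of the stated value.

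Changing the state of a remaining cluster $\kappa$ changes the average by $O(\alpha_\kappa)$. McDiarmid's inequality [14] bounds the probability of a deviation $u$ by $2\exp(-2u^2/\sum c_i^2)$, when the $i$th independent variable changes the function by at most $c_i$. So a deviation of $n^{-\beta}/2$ has probability $\exp(-\Omega(n^{4\beta}))$. A union bound finishes the proof. ∎

*Proof of Theorem 4.3.* Take $c=\beta/3$. We apply Lemma 6.8 to the $O(k^4)$ functions that appear in the three steps below, and we use $m(\cdot,\cdot)$ for sequences as well as leaves.

*Step 1: which distances are finite.* Fix $X_a,X_b$, and let $\gamma$ be the probability that the quartet on $X_a,X_b,Y,Z$ pairs $a$ with $b$. Let $I$ be the event that both rival pairings have infinite sum. In this step $o(1)$ refers to $k\to\infty$, uniformly in $X_a,X_b$. Each rival is finite with probability $1/4+o(1)$, so
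$$1/2-o(1)\le Pr[I]\le3/4+o(1).$$

If the distance between $a$ and $b$ is infinite, then $\gamma=Pr[I]/3\le1/4+o(1)$.

Suppose it is finite. On $I$, the pairing of $a$ with $b$ wins outright if $m(Y,Z)>k/4$, and wins with probability $1/3$ otherwise. The count $m(Y,Z)$ is uncorrelated with each of the four counts that determine $I$. The five counts are Binomial$(k,1/4)$, and jointly they form a sum of independent bounded vectors. Apply the multivariate central limit theorem along subsequences on which $m(a,b)/k$ converges. It gives $Pr[I,\ m(Y,Z)>k/4]=Pr[I]/2+o(1)$. Hence
$$\gamma\ge\tfrac23Pr[I]-o(1)\ge1/3-o(1).$$

Choose $k_0$ so that these error terms are below $1/100$. By Lemma 6.8, and Hoeffding's inequality for the tie-breaks, with high probability the following holds for all $a\ne b$. Their distance is finite exactly when $ab|yz\in\mathcal Q_{JC}$ for more than a fraction $7/24$ of the pairs $\{y,z\}$.

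*Step 2: the agreement counts.* We can now compute the fraction of other leaves at finite distance from both $a$ and $b$. By Lemma 6.8 it is within $n^{-\beta}$ of $H(m(a,b))$. Here $H(j)$ is the probability that $Y$ agrees in more than $k/4$ sites with each of two fixed sequences that agree in $j$ sites.

To compare $H(j+1)$ with $H(j)$, change one site of the two sequences from disagreement to agreement. At that site, the two indicators of agreement with $Y$ change their law as follows: each of $(1,0)$ and $(0,1)$ loses probability $1/4$, and each of $(1,1)$ and $(0,0)$ gains $1/4$. Hence
$$H(j+1)-H(j)=\tfrac14\,Pr\bigl[N_0+N_1=N_0+N_2=\lfloor k/4\rfloor\bigr].$$
In this formula $N_0$ is Binomial$(j,1/4)$. Independently of it, $N_1$ and $N_2$ count two exclusive outcomes, each of probability $1/4$, in $j'=k-1-j$ trials.

Choose integers $i_0,i_1$ with sum $\lfloor k/4\rfloor$ by setting $i_0=\lfloor j/4\rfloor$ if $j\le j'$, and $i_1=\lfloor j'/4\rfloor$ otherwise. They are within $2$ of $j/4$ and $j'/4$. For $k_0$ large, the event $\{N_0=i_0,\ N_1=N_2=i_1\}$ is possible, and by Stirling's formula it has probability $\Omega(k^{-3/2})$.

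So the increments of $H$ are $\Omega(n^{-\beta/2})$, which exceeds $2n^{-\beta}$ for large $n$. Thus $m(a,b)$ is determined. The function $H$ can be tabulated by dynamic programming, which proves part 1.

*Step 3: the sites.* Identify the states with $\mathbb Z_2^2$. Call a function of a sequence *quadratic* if it is a linear combination of the $O(k^2)$ group characters that involve at most two sites. The product of two distinct such characters is a nontrivial character on at most four sites. By Lemma 6.8, its average over the leaves is $O(n^{-\beta})$. Since $k^2n^{-\beta}\to0$, the Gram matrix of these characters on the leaves is strictly diagonally dominant. So a quadratic function that vanishes at every $X_a$ vanishes identically.

Let $1_{i,\alpha}\in\mathbb R^S$ indicate the leaves with state $\alpha$ at site $i$. The matrix $(m(a,b))$, with diagonal $k$, equals $\sum_{i,\alpha}1_{i,\alpha}1_{i,\alpha}^{\mathsf T}$. Its column space $V$ is therefore the span of the $1_{i,\alpha}$, and $\dim V\le3k+1$.

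A $0/1$ vector in $V$ is the restriction of a sum $F$ of one-site functions. The quadratic function $F^2-F$ vanishes at the leaves, hence everywhere. A sum with two nonconstant one-site terms takes at least three values, so $F$ depends on at most one site. The nonconstant $0/1$ vectors of $V$ are thus exactly the indicators of proper nonempty sets of states at single sites, and these indicators are distinct.

Two of them belong to the same site exactly when their entrywise product lies in $V$. Indeed, for different sites the product is quadratic and depends on two sites, so it cannot agree on the leaves with a one-site function. Within each site, the vectors of minimal support give the partition of the leaves by state.

To list the $0/1$ vectors of $V$, choose $\dim V$ coordinates that determine its elements, and try all $0/1$ values on them. This proves part 2. ∎

*Proof of Corollary 4.1.* Under these assumptions, Corollary 2 of [6] gives a polynomial-time algorithm that recovers $T$ from JC sequences of length $C(f,g,\Delta)\log n$, with probability at least $1-1/n$. Its threshold corresponds to $\lambda(e)=\frac32\log2$ in our units.

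Recover the alignment up to symmetry by Theorem 4.3, which takes polynomial time for $k=O(\log n)$. Order the sites uniformly at random, and name the states at each site uniformly at random. The JC law is invariant under these symmetries, so the result is within total variation distance $o(1)$ of a true sample. Apply the algorithm of [6] to it. ∎
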